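# Conditional independence under total positivity: bounded conditioning sets suffice for most variables

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider testing, for every pair among $d$ random variables, whether the two are conditionally independent given all the others. We assume only that the variables are scaled to $[0,1]$ and that their joint law is multivariate totally positive of order two. We prove that this shape constraint forces approximate sparsity. All but $\varepsilon d$ of the variables can be predicted from at most $k(\varepsilon)$ others, with mean squared error within $\varepsilon$ of that attainable from all $d-1$. The bound $k(\varepsilon)$ depends neither on $d$ nor on the law, which need not have a density. As a consequence, for fixed $\tau,\varepsilon>0$, a polynomial-time procedure based on $O(\log d)$ observations finds, with high probability, every pair whose expected conditional covariance is at least $\tau$, and makes at most $\varepsilon d$ false rejections. The order $\log d$ is optimal. In contrast, a valid test of one prespecified pair can require $\exp(cd^{1/10})$ observations. The constants in our upper bounds are very large.

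## 1 Introduction

An undirected graphical model asserts one conditional independence statement for each missing edge, and each statement conditions on nearly all of the variables. Learning such a model therefore calls for conditional independence (CI) tests in which the confounders may far outnumber the observations.

To be precise, suppose that we observe $n$ independent copies of $X=(X_1,\dots,X_d)$. Write $X_{-i}$ and $X_{-ij}$ for the vector with the indicated coordinates removed. The hypotheses of interest are
$$H_{ij}:\quad X_i\perp\!\!\!\perp X_j\mid X_{-ij},\qquad 1\le i<j\le d .$$
They are unaffected by strictly increasing transformations of the coordinates, so we take $X\in[0,1]^d$ throughout.

Shah and Peters (2020) showed that a CI test which is valid for all continuous distributions has no power. The usual remedies impose one of the following:

(a) a parametric model, usually Gaussian (Kalisch and Bühlmann, 2007; Wang, Roy and Uhler, 2020);

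(b) a discrete model with bounded degrees and interaction strengths (Bresler, 2015; Bresler, Koehler and Moitra, 2019); or

(c) a known or smooth conditional distribution (Candès et al., 2018; Kim et al., 2022; Chen, Hore and Barber, 2026).

Hore, Soloff, Barber and Samworth (2025) showed that a qualitative assumption can serve instead. Their PairSwap-ICI test is valid whenever one of the two variables is stochastically nondecreasing in the confounders. It needs pairs of observations with ordered confounders, however, and these are rare in high dimensions. For independent fair bits, a given pair is ordered with probability at most $2(3/4)^{d-2}$. Hore et al. close by asking what can be done under total positivity. We show that, for the graph as a whole, total positivity removes the exponential dependence on dimension.

### 1.1 Our approach

**Assumption 1 (Total positivity).** For all nondecreasing, finite-valued maps $\phi_1,\dots,\phi_d$, the mass function $p$ of $(\phi_1(X_1),\dots,\phi_d(X_d))$ satisfies
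$$p(x\wedge y)\,p(x\vee y)\ge p(x)\,p(y).$$
We then say that $X$ is MTP$_2$.

This covers every law with an MTP$_2$ density, as well as discrete and singular laws. For binary vectors with full support, it says exactly that the monotonicity assumption of Hore et al. holds for each variable given the others. Our main result is the following.

**Theorem 1.** For every $\varepsilon>0$ there is an integer $k(\varepsilon)$ with the following property. For every $d$ and every MTP$_2$ vector $X\in[0,1]^d$, all but at most $\varepsilon d$ indices $i$ admit a set $J_i\subseteq[d]\setminus\{i\}$ with $|J_i|\le k(\varepsilon)$ and
$$\mathbb E\big(\mathbb E[X_i\mid X_{-i}]-\mathbb E[X_i\mid X_{J_i}]\big)^2\le\varepsilon .$$

The CI graph may be complete, and the interactions may have any order and strength. Some exceptional indices are unavoidable. For example, let $X_1$ be a fair bit, and let the other variables agree with it independently with probability $1/2+d^{-1/4}$. Together they nearly determine $X_1$, while any $o(\sqrt d)$ of them reveal almost nothing about it.

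### 1.2 Background: total positivity in high dimensions

The basic theory is due to Karlin and Rinott (1980), and its consequences for graphical models were developed by Fallat et al. (2017) and Lauritzen, Uhler and Zwiernik (2021). The closest high-dimensional results that we know of are Gaussian. Soloff, Guntuboyina and Jordan (2020) estimate an MTP$_2$ precision matrix consistently in normalized Stein loss, without sparsity, when $\log d=o(n)$ and the correlations are bounded away from one. Echave-Sustaeta Rodríguez, Abiad and Röttger (2026) approximate such models by spectral sparsification. Both works rest on the precision matrix, whereas a general MTP$_2$ law on $\{0,1\}^d$ has $2^d-1$ free parameters.

Theorem 1 resembles the junta theorem of Friedgut (1998) for independent bits. Graham and Grimmett (2006) carried influence inequalities over to MTP$_2$ laws by sequential sampling, a device that we also use; see Chandrasekaran et al. (2026) for recent learning results under dependence. Here there is no mixing assumption, and the relevant total influence need not be bounded.

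We borrow several other ideas:

- conditioning on a random subset of the variables (Montanari, 2008);
- the entropy inequality for meets and joins under quantile couplings (Gozlan et al., 2019);
- the argument of Razborov (1992) on submodular complexity measures, with the slice construction of Berkowitz (1982);
- the covariance bound of Newman (1980);
- the comparison of ordered conditional expectations through their means (Föllmer, 1980).

### 1.3 Our contributions

Section 2 describes a test of all the hypotheses $H_{ij}$ and proves its finite-sample guarantee. Section 3 states the stronger form of Theorem 1 on which this guarantee rests, and explains its proof. Section 4 shows that the sample size has the optimal order in $d$, and that at this sample size false rejections cannot be avoided altogether. Section 5 lists open questions. The remaining proofs are in the appendices.

## 2 Methodology

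We measure departure from $H_{ij}$ by
$$\theta_{ij}=\mathbb E\operatorname{Cov}(X_i,X_j\mid X_{-ij}).$$
Under Assumption 1, the conditional law of $(X_i,X_j)$ is almost surely positively quadrant dependent (Appendix A). Hoeffding's covariance identity therefore shows that $\theta_{ij}\ge0$, with equality if and only if $H_{ij}$ holds.

**Definition 1.** Let $1/\kappa$ be an integer. A *$\kappa$-grid* gives, for each $i$, a partition of $[0,1]$ into at most $7/\kappa$ intervals of length at most $\kappa$. Each interval must be a single point or contain $X_i$ with probability at most $\kappa$. We write $\hat X_i$ for the midpoint of the interval containing $X_i$.

To obtain a $\kappa$-grid, cut at the multiples of $\kappa$ and at the quantiles of levels $\kappa/2,\kappa,3\kappa/2,\dots$, and make each cut point its own cell. Given a grid and an integer $k$, define
$$c_{ij}(J)=\mathbb E\operatorname{Cov}(X_i,X_j\mid\hat X_J),\qquad 
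\theta^{(k)}_{ij}=\min\{c_{ij}(J):|J|\le k,\ i,j\notin J\}.$$

For a target signal strength $\tau$, the procedure is as follows.

(i) Build the grid from the empirical quantiles of the first half of the sample.

(ii) Compute $\hat\theta_{ij}$, the value of $\theta^{(k)}_{ij}$ under the empirical law of the second half.

(iii) Reject $H_{ij}$ if $\hat\theta_{ij}\ge\tau/2$.

For fixed $\kappa$ and $k$, the running time is $O(nd^{k+2})$. Minimizing over small conditioning sets is familiar from the PC algorithm (see Kalisch and Bühlmann, 2007) and from Anandkumar et al. (2012). There it is justified by an assumption on the graph, whereas we make none.

### 2.1 Validity and power

**Theorem 2.** For all $\tau,\varepsilon\in(0,1)$ there exist $\kappa,k,C$, depending only on $\tau$ and $\varepsilon$, such that the following holds. Let $X\in[0,1]^d$ be MTP$_2$, with $d\ge2$, let $\alpha\in(0,1)$, and let $n\ge C\log(d/\alpha)$. Then, with probability at least $1-\alpha$,

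(a) every $H_{ij}$ with $\theta_{ij}\ge\tau$ is rejected, and

(b) at most $\varepsilon d$ true hypotheses are rejected.

In particular, if at least $\beta d$ pairs have $\theta_{ij}\ge\tau$, then the false discovery proportion is at most $\varepsilon/\beta$ on the same event.

*Proof.* Take $\kappa\le\tau/8$ and $k\ge16/\tau^2$ from Theorem 3 below, applied with accuracy $\varepsilon\tau^3/64$.

**Step 1: sampling error.** By the Dvoretzky–Kiefer–Wolfowitz inequality, step (i) yields a $\kappa$-grid with probability at least $1-\alpha/2$. Condition on this grid. We have
$$c_{ij}(J)=\mathbb EX_iX_j-\sum_z a_zb_z/p_z,$$
where $a_z,b_z,p_z$ are the expectations of $X_i,X_j,1$ on the event $\{\hat X_J=z\}$. The map $(a,b,p)\mapsto ab/p$ is Lipschitz on $\{0\le a,b\le p\}$. Hoeffding's inequality and a union bound over $O(d^{k+2})$ means give $\max_{i,j}|\hat\theta_{ij}-\theta_{ij}^{(k)}|\le\tau/4$ with probability at least $1-\alpha/2$. Since $\theta^{(k)}_{ij}\ge\theta_{ij}$, this proves (a).

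**Step 2: a degree bound.** Suppose that $\theta^{(k)}_{ij}\ge\tau/4$ for distinct $j=j_1,\dots,j_D$, where $D\le k+1$. Let $\delta_r$ be the increment of the conditional mean of $X_i$ when $\hat X_{j_r}$ is revealed after $\hat X_{j_1},\dots,\hat X_{j_{r-1}}$. Then
$$\tau/4\le c_{ij_r}(\{j_1,\dots,j_{r-1}\})\le \mathbb E[\delta_r\hat X_{j_r}]+\kappa\le\|\delta_r\|_2+\tau/8 .$$
As $\sum_r\|\delta_r\|_2^2\le1/4$, we get $D\le16/\tau^2$. Thus each variable belongs to at most $16/\tau^2$ rejected pairs.

**Step 3: counting false rejections.** If a true $H_{ij}$ is rejected, then $\theta_{ij}^{(k)}-\theta_{ij}\ge\tau/4$. By (2) below, at most $\varepsilon\tau^2d/16$ indices $i$ belong to such a pair. Step 2 now gives (b). $\square$

## 3 Why small conditioning sets suffice

**Theorem 3.** For every $\varepsilon>0$ and every sufficiently small $\kappa$, depending only on $\varepsilon$, there exists $k=k(\varepsilon,\kappa)$ such that the following holds. For every MTP$_2$ vector $X\in[0,1]^d$ and every $\kappa$-grid,
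$$\frac1d\sum_{i}\ \min_{|J|\le k,\ i\notin J}\mathbb E\big(\mathbb E[X_i\mid X_{-i}]-\mathbb E[X_i\mid\hat X_J]\big)^2\le\varepsilon. \tag{1}$$
Moreover, $\theta_{ij}^{(k)}\ge\theta_{ij}$ for all pairs, and
$$\frac1d\sum_i\max_{j\ne i}\big(\theta^{(k)}_{ij}-\theta_{ij}\big)\le\varepsilon. \tag{2}$$

Theorem 1 follows from (1) by Markov's inequality, because replacing $\hat X_J$ by $X_J$ can only reduce the error.

The heart of the proof is the binary case. We reveal a small random fraction of the variables, called the *seed*. Given the seed, a typical row of the covariance matrix has a bounded sum, and Friedgut's theorem yields small conditioning sets (Lemma B.2). The difficulty is to dispose of the seed, which contains of order $d$ variables. This takes two further steps.

First, a predictor built from one seed can be adapted to work for any other seed that gives $X_i$ nearly the same conditional mean. For this we prove a junta approximation that is valid under all monotone changes of measure (Lemma B.3). The required changes of measure come from the isotonic regression of a likelihood ratio.

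Second, the conditional mean given the seed can itself be recovered from a few variables. The reason is that most variables respond to the seed in the same way as many others (Lemma C.1).

To pass to real variables, we show that a grid of dimension-free resolution loses little information on average, even for singular laws (Lemma E.2).

## 4 Hardness under total positivity

**Theorem 4.**

(a) Suppose that a procedure satisfies (a) and (b) of Theorem 2, with $\tau=1/8$, $\varepsilon=1/2$ and $\alpha=1/2$, for all binary MTP$_2$ laws. Then $n\ge(1/2-o(1))\log_2d$.

(b) There is $c>0$ such that, for all large $d$, some MTP$_2$ law $Q$ on $\{0,1\}^d$ with $\theta_{12}\ge c$ has the following property. If $n\le\exp(cd^{1/10})$, then every test of $H_{12}$ with level $\alpha$ over MTP$_2$ laws has power at most $\alpha+o(1)$ at $Q$.

Thus total positivity leaves an individual hypothesis hard in the worst case. What Theorem 2 shows is that the hard instances can involve only a small fraction of the variables at once.

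## 5 Discussion

Sparsity is usually assumed in high-dimensional graphical modelling. We have shown that under total positivity it holds automatically, in an approximate sense and for most variables. Several questions remain.

- *The size of the constants.* Our bound on $k$ involves towers of exponentials, so it gives no guidance for practical sample sizes. What is the true growth of $k(\varepsilon)$?
- *Weak edges.* Theorem 2 treats a fixed signal strength $\tau$. The detection boundary when $\tau$ decreases with $n$ is open.
- *Weaker monotonicity.* For real variables, is it enough that each is stochastically nondecreasing in the others? Our entropy arguments use the lattice inequality itself.

## A Preliminaries

We write $P_S$ for the law of $X_S$, $H$ for entropy, $h_2$ for binary entropy, and $\operatorname{avg}_i$ for $d^{-1}\sum_i$. We use the following standard facts about finite-valued MTP$_2$ vectors (Karlin and Rinott, 1980; Fallat et al., 2017).

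- The property is preserved by marginalizing, by conditioning on coordinates, and by appending a nondecreasing function of one coordinate. It is also preserved by flipping binary coordinates independently with probability at most $1/2$.
- If $h$ is nondecreasing, then so is $y\mapsto\mathbb E[h(X)\mid X_S=y]$ on the support of $X_S$.
- Nondecreasing functions have nonnegative covariance (the FKG inequality).

With the law of total covariance, these facts give
$$0\le\mathbb E\operatorname{Cov}(h,h'\mid X_{S'})\le\mathbb E\operatorname{Cov}(h,h'\mid X_S)\tag{A.1}$$
for $S\subseteq S'$ and nondecreasing $h,h'$. Applying them to finer and finer discretizations, and using martingale convergence, gives the conditional quadrant dependence used in Section 2. It also gives $c_{ij}(J)\ge\theta_{ij}$.

### A.1 Sequential sampling

Let $X$ be finite-valued and MTP$_2$. Let $W_i\in\{0,1\}$ be a nondecreasing function of $X_i$, and put $M=\sum_iW_i$. For binary $X$ we take $W=X$. For a configuration $y$ on $S$, put $m_i(y)=\mathbb E[W_i\mid X_S=y]$.

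Draw a uniform permutation $\pi$ and independent uniform variables $U_1,\dots,U_d$. Generate $X_{\pi(t)}$ as the $U_t$-quantile of its conditional law given the earlier coordinates. Then $X$ is independent of $\pi$, and
$$W_{\pi(t)}=\mathbf 1\{U_t>1-q_t\},$$
where $q_t$ is the conditional mean of $W_{\pi(t)}$ given the past. For binary $X$ with full support, $X$ is a nondecreasing function of $U$. Let $\mathcal F_t=\sigma(\pi,U_1,\dots,U_t)$.

**Lemma A.1.**

(a) $\mathbb E\operatorname{Var}(M\mid\mathcal F_t)\le d^2/(t+1)$.

(b) Let $N\le t$ and $S=\pi([t])$. Let $y$ be a random configuration on $S$ with $\mathbb E\,\mathrm{KL}(\mathrm{law}(y\mid\pi)\,\|\,P_S)\le r$. Then
$$\Big|\mathbb E\Big[\operatorname{avg}_i m_i(y)-\frac1N\sum_{u\le N}W_{\pi(u)}(y)\Big]\Big|\le\sqrt{r/(2N)} .$$

*Proof.* For (a), estimate $M/d$ by the mean of the first $t$ values. The mean squared error is at most $1/(4t)$, and the case $t=0$ is trivial.

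For (b), call the bracket $D$. When $y=X_S$, Hoeffding's (1963) bound for sampling without replacement and Jensen's inequality give $\mathbb Ee^{\lambda D}\le e^{\lambda^2/(8N)}$. For general $y$, the variational formula for relative entropy gives $\lambda\mathbb ED\le r+\lambda^2/(8N)$ for all real $\lambda$. $\square$

Given $s$, call $A=(U_1,\dots,U_s)$ the *seed* and $V=(U_{s+1},\dots,U_d)$ the *noise*. Write $X=X(A,V)$ and $g_i=g_i(A)=\mathbb E[W_i\mid\pi,A]$. For an independent seed $A'$, put $g_i'=g_i(A')$ and $\mathcal D=\sigma(\pi,A,A')$.

### A.2 The choice of scales

Fix a large integer $L$, and assume that $d$ is sufficiently large in terms of $L$. In Appendices A, D and E, $o(1)$ denotes a quantity that tends to zero as $L\to\infty$, uniformly over such $d$ and over the laws considered.

The function $v(t)=\operatorname{avg}_i\mathbb E(\mathbb E[W_i\mid\mathcal F_t])^2$ is nondecreasing, with values in $[0,1]$. By the pigeonhole principle, some $x\in\{L^{-50^j}:1\le j\le L\}$ satisfies
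$$v(N)-v(s)\le1/L,\qquad\text{where } s=\lceil xd\rceil,\quad N=\lceil x^{1/50}d\rceil. \tag{A.2}$$
Thus $s/N=o(1)$, $N/d=o(1)$, and $d/s$ is bounded in terms of $L$.

Since $\pi(t)$ is uniform among the unused indices, $\mathbb E(q_t-g_{\pi(t)})^2\le2/L$ for $s<t\le N$. For the same reason, the first $N$ positions are representative of all indices. Hence
$$\frac1N\sum_{t\le N}\mathbb E|q_t-g_{\pi(t)}|=o(1),\qquad 
\frac1N\sum_{t\le N}\mathbb E(g\vee g')_{\pi(t)}=\operatorname{avg}_i\mathbb E(g_i\vee g_i')+o(1), \tag{A.3}$$
and likewise with $\wedge$ in place of $\vee$.

## B Approximation by functions of few coordinates

Call a binary law *$\gamma$-regular* if it has full support and the conditional mean of each coordinate given the others lies in $[\gamma,1-\gamma]$. Marginal and conditional laws inherit this property.

**Lemma B.1 (Friedgut).** Let $X$ be binary and MTP$_2$ with full support, sampled in the order $1,\dots,d$. Let $h$ be nondecreasing with values in $[0,1]$, and put
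$$a_t=\mathbb E\big(\mathbb E[h\mid X_{<t},X_t=1]-\mathbb E[h\mid X_{<t},X_t=0]\big).$$
For all $I,\delta>0$ there is $a_*=a_*(I,\delta)>0$ with the following property. If $\sum_ta_t\le I$ and $B=\{t:a_t\ge a_*\}$, then $\|h-\mathbb E[h\mid U_B]\|_2\le\delta$.

*Proof.* Regard $h$ as a function of the binary digits of $U$. Given the past, flipping digit $b$ of $U_t$ changes $X_t$ with probability at most $2^{1-b}$. By monotonicity, the $L^1$ influences of the digits of $U_t$ therefore sum to at most $2a_t$.

Now apply Friedgut's argument. The Fourier weight above degree $r$ is at most $2I/r$. By $(4/3,2)$-hypercontractivity, the weight on sets of size at most $r$ that contain a given digit of influence $a$ is at most $3^ra^{3/2}$. So the squared error is at most $2I/r+2I\cdot3^r(2a_*)^{1/2}$. $\square$

**Lemma B.2.** Let $X$ be $\gamma$-regular and MTP$_2$. Let $h$ be nondecreasing with values in $[0,1]$, and suppose that $\sum_t\operatorname{Cov}(h,X_t)\le\chi$. Then $\mathbb E\operatorname{Var}(h\mid X_J)\le\delta$ for some $J$ whose size is bounded in terms of $\gamma,\chi,\delta$.

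*Proof.* By (A.1), $a_t\le2\operatorname{Cov}(h,X_t)/\gamma$, and the same holds under any conditional law.

Start from $J=\emptyset$, and suppose that $\mathbb E\operatorname{Var}(h\mid X_J)>\delta$. By (A.1) and Markov's inequality, a set of values $z$ of probability at least $\delta/4$ satisfies
$$\operatorname{Var}(h\mid X_J=z)>\delta/2,\qquad\sum_t\operatorname{Cov}(h,X_t\mid X_J=z)\le4\chi/\delta .$$
For each such $z$, apply Lemma B.1 to the conditional law with accuracy $(\delta/2)^{1/2}$. The set $B$ must be nonempty. Hence some $t(z)$ has $\operatorname{Cov}(h,X_{t(z)}\mid X_J=z)\ge a$, where $a=a(\gamma,\chi,\delta)>0$.

Add all the $t(z)$ to $J$. This adds at most $2^{|J|}$ indices and lowers $\mathbb E\operatorname{Var}(h\mid X_J)$ by at least $\delta a^2/4$. The process therefore stops after boundedly many rounds. $\square$

For the next lemma, let $\zeta$ have independent Bernoulli$(\eta)$ coordinates, and put
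$$h^+(y)=\mathbb E\,h(y\vee\zeta),\qquad h^-(y)=\mathbb E\,h(y\wedge(1-\zeta)).$$

**Lemma B.3.** Let $\nu$ be a $\gamma$-regular product law, let $h$ be nondecreasing with values in $[0,1]$, and let $\eta,\delta\in(0,1)$. There is a nondecreasing $[0,1]$-valued function $F$, depending on at most $C(\gamma,\eta,\delta)$ coordinates, such that:

- $\mathbb E(F(y)-h^+(y))_+\le\delta$ whenever $y$ has a nondecreasing density with respect to $\nu$;
- $\mathbb E(h^-(y)-F(y))_+\le\delta$ whenever $y$ has a nonincreasing density with respect to $\nu$.

No bound on these densities is required.

*Proof.* Let $\zeta',\zeta''$ be independent vectors with independent Bernoulli$(\eta/2)$ coordinates, and let $w\sim\nu$.

**Step 1: a small set that raises $h$ to its mean.** We claim that some set $B$ of size at most $b=b(\gamma,\eta,\delta)$ satisfies
$$\mathbb E\big(\mathbb E_\nu h-h(w\vee\zeta'\vee\mathbf 1_B)\big)_+\le\delta/2. \tag{B.1}$$
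Let $\nu_u$ be the law of $w$ after each coordinate is set to one independently with probability $u$. Then $\frac{d}{du}\mathbb E_{\nu_u}h\ge\gamma\sum_ta_t$, with $a_t$ computed under $\nu_u$. So $\sum_ta_t\le2/(\gamma\eta)$ for some $u\le\eta/2$.

Under this $\nu_u$, Lemma B.1 gives a bounded set $B$ with $\|h-\mathbb E[h\mid w_B]\|_1\le\delta/2$. By independence, $\|\mathbb E[h\mid w_{B^c}]-\mathbb E_{\nu_u}h\|_1\le\delta/2$. Now (B.1) follows, because $h(w\vee\mathbf 1_B)\ge\mathbb E[h\mid w_{B^c}]$ and $\mathbb E_{\nu_u}h\ge\mathbb E_\nu h$. After enlarging $B$ and $b$, the order-reversed version of (B.1) holds too.

**Step 2: construction of $F$.** Put $K_0=\emptyset$. For each $z\in\{0,1\}^{K_r}$, let $B_r(z)\subseteq K_r^c$ be the set from Step 1 for the function $h(z,\cdot)$. Define
$$K_{r+1}=K_r\cup\bigcup_zB_r(z),\qquad F_r(y)=\mathbb E_\nu[h\mid w_{K_r}=y_{K_r}],\qquad F=\frac1T\sum_{r<T}F_r .$$
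Here $T$ is chosen so that $(1-p)^T\le\delta/2$, where $p=(\eta/2)^b$.

**Step 3: monotone changes of measure.** Let $y$ have a nondecreasing density, and write $B_r=B_r(y_{K_r})$. Given $y_{K_r}$, the remaining coordinates stochastically dominate their law under $\nu$, by the FKG inequality. So (B.1) gives
$$\mathbb E\big(F_r(y)-h(y\vee\zeta'\vee\mathbf 1_{B_r})\big)_+\le\delta/2 .$$
Now fix $y$ and $\zeta'$. The sets $B_r$ are disjoint, so the events $\{\zeta''\ge\mathbf 1_{B_r}\}$ are independent. Each has probability at least $p$, and we thin them to have probability exactly $p$. Given that at least one occurs, a uniform choice among those that occur is uniform on $\{0,\dots,T-1\}$. Therefore
$$\frac1T\sum_{r<T}h(y\vee\zeta'\vee\mathbf 1_{B_r})\le\mathbb E_{\zeta''}\,h(y\vee\zeta'\vee\zeta'')+\delta/2 .$$
Averaging over $\zeta'$ proves the first assertion. The second follows by reversing the order. $\square$

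## C Most variables share their response to the seed

Let $X\sim P$ be binary and MTP$_2$ with full support. In this appendix, coordinates are indexed by their position under $\pi$, and the seed length $s$ is arbitrary. Define
$$\rho_V(t,u)=\mathbb P(X_t\ne X_u\mid\pi,V),\qquad\Gamma_s=\sum_{t\ge2}\min_{u<t}\rho_V(t,u),\qquad\lambda(s)=\mathbb E\Gamma_s/d .$$
The quantity $\Gamma_s$ is the length of a spanning tree in the pseudometric $\rho_V$. Walking around this tree shows that
$$\text{a set with pairwise distances at least }r\text{ has at most }1+2\Gamma_s/r\text{ elements.}\tag{C.1}$$

**Lemma C.1.** There is an absolute constant $x_0>0$ such that $\lambda(s)\le((s+1)/d)^{1/20}$ whenever $(s+1)/d\le x_0$.

*Proof.* **Step 1: a submodular cost.** Consider vectors $Y$ formed by meets and joins from copies $X(A_1,V),X(A_2,V),\dots$ with independent seeds and common $\pi,V$. For $t>s$ we have $Y_t=\mathbf 1\{U_t>1-Q_t\}$, where $Q_t$ depends only on $\pi$, the seeds and the earlier noise. Write $q_t(Y)=P(X_t=1\mid X_{<t}=Y_{<t})$, and let $\mathrm{kl}$ denote Bernoulli relative entropy. Define
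$$\mathcal K(Y)=\mathbb E[-\log P(Y)]-\sum_{t>s}\mathbb Eh_2(Q_t)=\mathbb E[-\log P(Y_{\le s})]+\sum_{t>s}\mathbb E\,\mathrm{kl}(Q_t,q_t(Y)).$$
The second expression shows that $\mathcal K\ge0$ and $\mathcal K(X)\le s$. Taking a meet and a join merely reorders the pair $Q_t,Q_t'$. So the first expression and total positivity give
$$\mathcal K(Y\wedge Y')+\mathcal K(Y\vee Y')\le\mathcal K(Y)+\mathcal K(Y').$$

**Step 2: prediction within classes.** Fix $\ell\ge2$. Put $\xi^r=X(A_r,V)$ for $r\le\ell$, and $\mathcal G=\sigma(\pi,V,A_1,\dots,A_\ell)$. Write $t\sim u$ if $\xi^r_t=\xi^r_u$ for all $r$.

Let $X$ have a fresh seed. Let $e_t$ be the least error probability, given $\mathcal G$, for predicting $X_t$ from $(X_u:u<t,\ u\sim t)$. We claim that
$$\sum_t\mathbb Ee_t\le s+2d/\ell+\ell^2\sqrt{sd}. \tag{C.2}$$

Define slice $w$ as $\{t:\sum_r\xi_t^r=w\}$. On slices $0$ and $\ell$, predict the common value of the $\xi^r_t$. By exchangeability, this contributes at most $2d/\ell$.

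Now fix $0<w<\ell$. Vectors can be sorted coordinatewise by repeatedly replacing pairs with their meet and join. Hence the vectors
$$T_w=\mathbf 1\Big\{\sum_r\xi^r\ge w\Big\},\qquad\bar\xi^r=\mathbf 1\Big\{\sum_{r'\ne r}\xi^{r'}\ge w\Big\}$$
have costs at most $\ell s$ and $(\ell-1)s$. On slice $w$ we have $\bar\xi^r=1-\xi^r$.

Start with $Y$ equal to a copy of $X$ with a fresh seed. For $r=1,\dots,\ell$, let $Y'$ be a conditionally independent copy of $Y$ given $\mathcal G$. Replace $Y$ by the cheaper of
$$(\xi^r\wedge Y)\vee(\bar\xi^r\wedge Y')\qquad\text{and}\qquad(\xi^r\vee Y)\wedge(\bar\xi^r\vee Y').$$
Their costs sum to at most $2\mathcal K(Y)+\ell s$, so each round adds at most $\ell s/2$. On slice $w$, either choice equals $Y$ for one value of $\xi^r_t$ and $Y'$ for the other.

Finally, replace $Y$ by $(Y\wedge T_w)\vee T_{w+1}$. Since $\mathcal K(T_w)+\mathcal K(T_{w+1})\le\ell s$, the result has cost at most $2\ell^2s$. It is $\mathcal G$-measurable off slice $w$. On each $\sim$-class within the slice, it equals a copy of $X$ with its own independent seed.

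For $t>s$, predict $Y_t$ by $\mathbf 1\{U_t>1-q_t(Y)\}$. By Pinsker's inequality, the expected number of errors is
$$\sum_{t>s}\mathbb E|Q_t-q_t(Y)|\le\ell\sqrt{sd}.$$
For $t$ in the slice, this predictor sees the seed of the class of $t$ only through earlier members of that class. Its error probability given $\mathcal G$ is thus at least $e_t$. Summing over $w$, and bounding $e_t$ by one for $t\le s$, proves (C.2).

**Step 3: separated variables ignore most of the seed.** Write $\lambda=\lambda(s)$, and put
$$B=\{t\ge2:\min_{u<t}\rho_V(t,u)\ge\lambda/2\}.$$
Then $\mathbb E|B|\ge\lambda d/2$. For $s'<s$, split the seed as $A=(A^1,A^2)$, where $A^1$ has length $s'$.

Condition on $\mathcal G$ and $A^1$, and let $\psi$ be the binary predictor attaining $e_t$. Both $X_t$ and $\sum_{u<t,\,u\sim t}X_u-\psi$ are nondecreasing in the independent coordinates of $A^2$. The FKG inequality gives, conditionally,
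$$\operatorname{Var}(X_t)\le\mathbb P(X_t\ne\psi)+\operatorname{Cov}(X_t,\psi)\le\mathbb P(X_t\ne\psi)+\sum_{u<t,\ u\sim t}\operatorname{Cov}(X_t,X_u).$$
The covariances in the sum are nonnegative and do not depend on $A_1,\dots,A_\ell$. For $t\in B$ and $u<t$, we have $\mathbb P(u\sim t\mid\pi,V)\le e^{-\ell\lambda/2}$. By (C.2) and Lemma A.1(a),
$$\frac1d\,\mathbb E\sum_{t\in B}\operatorname{Var}(X_t\mid\pi,A^1,V)\le\frac sd+\frac2\ell+\ell^2\sqrt{\frac sd}+\frac{d\,e^{-\ell\lambda/2}}{s'+1}. \tag{C.3}$$

**Step 4: descent.** We have $\lambda(0)\le1/d$, since without a seed there are only two possible responses. Suppose that $s\ge1$ is the smallest counterexample to the lemma. Put
$$x=(s+1)/d,\qquad\ell=\lceil x^{-1/6}\rceil,\qquad s'=\lfloor x^3d\rfloor .$$
Since $\lambda>x^{1/20}$, the right side of (C.3) is at most $8x^{1/6}\le\lambda^2/64$ when $x_0$ is small enough.

At seed length $s'$, the noise is $V'=(A^2,V)$. Let $\beta_t$ be the probability, given $\pi,V'$, that resampling $A^2$ changes $X_t$. Then
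$$\rho_V(t,u)\le\rho_{V'}(t,u)+\beta_t+\beta_u,$$
and (C.3) gives $\mathbb E\sum_{t\in B}\beta_t\le\lambda^2d/32$. So the set $\{t\in B:\beta_t\le\lambda/8\}$ has expected size at least $\lambda d/4$, and its pairwise $\rho_{V'}$-distances are at least $\lambda/4$. By (C.1),
$$\lambda(s')\ge\frac\lambda8\Big(\frac\lambda4-\frac1d\Big)\ge\frac{\lambda^2}{64}\ge\frac{x^{1/10}}{64}.$$
If $s'=0$, this contradicts $\lambda(0)\le x$. Otherwise $(s'+1)/d\le2x^3$, and $s'$ is a smaller counterexample. $\square$

## D The binary case

**Proposition D.1.** For all $\gamma,K,\varepsilon$ there exists $k$ with the following property. Let $X$ be $\gamma$-regular and MTP$_2$, with its coordinates partitioned into blocks of size at most $K$. Let $f_i$ be the conditional mean of $X_i$ given all coordinates outside its block. Then
$$\operatorname{avg}_i\mathbb E|f_i(X)-\varphi_i(X)|\le\varepsilon$$
for some $[0,1]$-valued functions $\varphi_i$, each depending on at most $k$ coordinates, all outside the block of $i$.

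*Proof.* The claim is trivial for bounded $d$. Otherwise use the scales (A.2), with $\gamma,K$ fixed, and put $S=\pi([N])$. Let $X=X(A,V)$, $X'=X(A',V)$, $y=X_S$ and $y'=X'_S$.

**Step 1: an isotonic envelope.** Call two random configurations on $S$ *close* if their expected Hamming distance is $o(1)N$. Call a configuration $z$ *cheap* if $\mathbb E\,\mathrm{KL}(\mathrm{law}(z\mid\mathcal D)\,\|\,P_S)=o(1)N$.

Changing an expected fraction $\delta\le1/2$ of the coordinates changes conditional entropy by at most $Nh_2(\delta)$. It changes the expected log-probability under a $\gamma$-regular law by at most $N\delta\log(1/\gamma)$. Hence close configurations have the same expected conditional relative entropy, up to $o(1)N$, with respect to any $\mathcal D$-measurable $\gamma$-regular law.

Let $\nu,\nu'$ be the product laws on $S$ with means $g_j,g'_j$, truncated to $[\gamma,1-\gamma]$. The truncation affects only seed positions. Generate $w\sim\nu$ and $w'\sim\nu'$ from common uniforms, using $U_t$ for $t>s$ and fresh ones for $t\le s$. By (A.3), $w,w'$ are close to $y,y'$ respectively.

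The configurations $y,y'$ are cheap, since their expected relative entropies are at most $s$. Hence so are $w,w'$. Given $\mathcal D$, the vectors $w\vee w'$ and $w\wedge w'$ have product laws $\nu^\vee$ and $\nu^\wedge$, and
$$H(\nu^\vee)+H(\nu^\wedge)=H(\nu)+H(\nu').$$
Total positivity of $P_S$ now shows that $w\vee w'$ and $w\wedge w'$ are cheap as well.

Given $\mathcal D$, let $R$ be the density of $y\vee y'$ with respect to $\nu^\vee$. Let $G$ be its isotonic regression, that is, its $L^2(\nu^\vee)$ projection onto the nondecreasing functions. Under $\nu^\vee$, we have $\mathbb E[(R-G)h]\le0$ for every nondecreasing $h$, and $G=\mathbb E[R\mid G]$ (Robertson, Wright and Dykstra, 1988, Chapter 1).

So $G\nu^\vee$ is a probability law that stochastically dominates the law of $y\vee y'$. By Strassen's theorem, we can draw $y^+\ge y\vee y'$ with this conditional law, independently of the noise after position $N$. Its density with respect to $\nu'$ is nondecreasing.

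By Jensen's inequality,
$$\mathbb E\,\mathrm{KL}(G\nu^\vee\|\nu^\vee)\le\mathbb E\,\mathrm{KL}(R\nu^\vee\|\nu^\vee)=o(1)N.$$
The argument of Lemma A.1(b), applied to the product law $\nu^\vee$, shows that $y^+$ and $w\vee w'$ have the same expected number of ones up to $o(1)N$. As $y^+\ge y\vee y'$, it follows that $y^+$ is close to $w\vee w'$.

Put $y^{++}=y^+\vee\zeta$, where $\zeta$ is independent Bernoulli$(1/L)$ noise. This too is close to $w\vee w'$, and hence cheap. Lemma A.1(b) and (A.3) give
$$\operatorname{avg}_i\mathbb E\,m_i(y^{++})=\operatorname{avg}_i\mathbb E(g_i\vee g'_i)+o(1).$$
On the other hand, monotonicity gives $\mathbb E[m_i(y^{++})\mid\mathcal D]\ge g_i\vee g_i'$ for every $i$. Construct $y^{--}\le y^-\le y\wedge y'$ symmetrically. We conclude that
$$\Delta_i:=\mathbb E[m_i(y^{++})-m_i(y^{--})\mid\mathcal D]=|g_i-g_i'|+D_i, \tag{D.1}$$
where $D_i\ge0$ and $\operatorname{avg}_i\mathbb ED_i=o(1)$.

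**Step 2: a predictor built from another seed.** Extend $y^{++},y^{--}$ to all coordinates with the sequential sampler and the remaining noise. The resulting vectors satisfy $X^{--}\le X,X'\le X^{++}$.

Fix $i$. For a $\mathcal D$-measurable set $J$, put $\psi_J(z)=\mathbb E[X_i\mid X_{S\cup J}=z_{S\cup J}]$. This function is nondecreasing, and the tower property gives
$$\mathbb E\big[|\psi_J(X)-\psi_J(X')|\bigm|\mathcal D\big]\le\mathbb E[\psi_J(X^{++})-\psi_J(X^{--})\mid\mathcal D]=\Delta_i . \tag{D.2}$$
The bound does not depend on the size of $J$.

Discard $i$ if its block meets $S$, or if $\operatorname{Cov}(X_i,M\mid\pi,A')>Ld/s$. By Lemma A.1(a), this discards an expected fraction $o(1)$ of the indices.

For any other $i$, apply Lemma B.2 to $f_i$, under the law of the coordinates outside the block and the seed, given $\pi,A'$. We obtain a set $J=J(\pi,A')$ outside the block, of size bounded in terms of $L$, such that
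$$\mathbb E[(f_i-\psi_J)^2(X')\mid\mathcal D]\le1/L.$$
Apply (D.2) to this $J$, and also to the complement of the block. This gives
$$\mathbb E\big[|f_i(X)-\psi_J(X)|\bigm|\mathcal D\big]\le2\Delta_i+L^{-1/2}.$$

It remains to remove the dependence of $\psi_J$ on most of $S$. For each $z\in\{0,1\}^{J\setminus S}$, apply Lemma B.3 to $h_z=\psi_J(\cdot,z)$ and $\nu'$, with $\eta=1/L$ and $\delta=2^{-|J|}/L$. Call the result $F_z$, and put
$$\varphi_{i,A'}(X)=F_{X_{J\setminus S}}(X_S).$$
Write $\mathbb E_\zeta$ for the average over the Bernoulli noise alone. By monotonicity, both $\varphi_{i,A'}(X)$ and $\psi_J(X)$ are at most
$$\mathbb E_\zeta\psi_J(X^{++})+\sum_z\big(F_z(y^+)-h_z^+(y^+)\big)_+ .$$
The sum has conditional mean at most $1/L$, and a symmetric lower bound holds. The two functions therefore differ by at most $\Delta_i+2/L$ in conditional mean absolute value.

Set $\varphi_{i,A'}=0$ for discarded indices. We have shown that
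$$\mathbb E\big[|f_i(X)-\varphi_{i,A'}(X)|\bigm|\mathcal D\big]\le3|g_i-g_i'|+D_i', \tag{D.3}$$
where $D_i'\ge0$ and $\operatorname{avg}_i\mathbb ED'_i=o(1)$. The function $\varphi_{i,A'}$ is determined by $\pi,A'$, and the number of coordinates that it uses is bounded in terms of $L$.

**Step 3: estimating $g_i$ from a few coordinates.** Let $V^*$ be fresh noise, and put $Z=X(A,V^*)$ and $Z'=X(A',V^*)$. Take a maximal $x^{1/100}$-separated set for $\rho_{V^*}$, and assign each index to a nearest member, called its center. By (C.1) and Lemma C.1, the expected number of resulting clusters is at most $5x^{1/25}d$.

In the rest of this step, expectations include a uniformly chosen index $i$, with cluster $\mathcal C$ and center $c$. Let $\bar g$ be the mean of $g_j$ over $\mathcal C$. Let $T$ be the mean of $X_j$ over $L$ independent uniform members of $\mathcal C$.

We claim that $\mathbb E|T-\bar g|=o(1)$. Subsampling contributes at most $L^{-1/2}$. By (A.2), so does replacing $g_j$ with $\mathbb E[X_j\mid\mathcal F_N]$. Finally, covariances given $\mathcal F_N$ are nonnegative, so the conditional variances of the cluster sums add up to at most that of $M$. The Cauchy–Schwarz inequality and Lemma A.1(a) bound the remaining contribution by
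$$(5x^{1/25}d/N)^{1/2}=o(1).$$

Next, (D.1) and (D.2) with $J=\{i\}$ give
$$\mathbb P(Z_i>Z_i'\mid\mathcal D)\le(g_i-g_i')_++D_i/2 .$$
Thus, for $0<a<1$,
$$\mathbb E\big[\mathbf 1\{Z_i>Z'_i\}\,(a-g_i+g_i')_+\big]\le a^2+o(1).$$
We may replace $Z_i,Z_i'$ by $Z_c,Z_c'$ at cost $o(1)$. Jensen's inequality within each cluster then lets us replace $g_i,g_i'$ by their cluster means. These in turn may be replaced by $T,T'$ at cost $o(1)$. Here $T'$ uses the same sampled members as $T$, but with seed $A'$ and independent noise. Letting $a$ tend slowly to zero gives
$$\mathbb P(Z_c>Z_c',\ T\le T')=o(1).$$

Condition on $i,\pi,V^*$ and the sampled members. Then $(Z_c,T)$ and $(Z'_c,T')$ are independent and identically distributed. Let $p$ be the conditional probability of the last event. Choose the smallest $b$ with $\mathbb P(Z_c=1,T\le b)>\sqrt p$, taking $b=\infty$ if there is none. Both kinds of error of the predictor $\mathbf 1\{T\ge b\}$ have probability at most $\sqrt p$. It therefore predicts $Z_c$, and hence $Z_i$, with overall error $o(1)$.

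The sampled members meet the block of $i$ with probability at most $5LKx^{1/25}=o(1)$, in which case we predict zero instead. Finally, average these predictors over $L$ independent choices of $V^*$. Since $g_i=\mathbb E[Z_i\mid\pi,A]$, we obtain a function $\hat g_i(X)$ of at most $L^2$ coordinates outside the block, with
$$\operatorname{avg}_i\mathbb E|\hat g_i(X)-g_i|=o(1). \tag{D.4}$$

**Step 4: choosing the seed.** Draw independent reference seeds $A_1,\dots,A_m$, and divide $[0,1]$ into intervals of length $\beta$. For each $i$ and each interval that contains some $g_i(A_r)$, designate one such $r$.

Define $\varphi_i(X)=\varphi_{i,A_r}(X)$, where $r$ is designated for an interval equal or adjacent to the one containing $\hat g_i(X)$. If there is no such $r$, put $\varphi_i(X)=0$.

The interval containing $g_i(A)$ lacks a designated seed with probability at most $1/(\beta m)$. Suppose that it has one, and that $|\hat g_i-g_i|<\beta$. Then $r$ is among at most five indices determined by $\pi$ and the seeds, each with $|g_i(A_r)-g_i(A)|\le3\beta$. By (D.3) and (D.4),
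$$\operatorname{avg}_i\mathbb E|f_i-\varphi_i|\le45\beta+\frac1{\beta m}+(m+\beta^{-1})\,o(1).$$
Choose $\beta$, then $m$, then $L$, to make this at most $\varepsilon$. The randomness used to construct the functions $\varphi_i$ is independent of $X$, so some realization of it attains the bound. $\square$

## E Proof of Theorem 3

Let $\omega_1,\dots,\omega_d$ be independent uniform variables, and put $S_v=\{i:\omega_i\le v\}$.

### E.1 Deleting a few variables

**Lemma E.1.** If $X\in[0,1]^d$ is MTP$_2$ and $v\ge1/2$, then
$$\operatorname{avg}_i\max_j\mathbb E\big|\mathbb E[X_i\mid X_{-ij}]-\mathbb E[X_i\mid X_{S_v\setminus\{i,j\}}]\big|\le96(1-v),$$
where $j=i$ is allowed.

*Proof.* By martingale convergence, we may assume that $X$ is finite-valued. By integrating over $c$, we may replace each target $X_i$ with $W_i=\mathbf 1\{X_i>c\}$. Put
$$\iota_i(l\mid S)=\mathbb E\big|\mathbb E[W_i\mid X_S,X_l]-\mathbb E[W_i\mid X_S]\big|.$$

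**Step 1: further conditioning.** We show that $\iota_i(l\mid S')\le2\iota_i(l\mid S)$ whenever $S\subseteq S'$ and $i,l\notin S'$. Condition on $X_S$ throughout, and write $Y=X_{S'\setminus S}$. The conditional mid-rank
$$r(x,y)=\mathbb P(X_l<x\mid Y=y)+\tfrac12\mathbb P(X_l=x\mid Y=y)$$
is nonincreasing in $y$. Let $\psi(x,y)=\mathbb E[W_i\mid X_l=x,Y=y]$, and let $X_l'$ be a conditionally independent copy of $X_l$ given $Y$. Since $\psi$ is nondecreasing in $x$,
$$\mathbb E\big|\psi-\mathbb E[\psi\mid Y]\big|\le\mathbb E|\psi(X_l,Y)-\psi(X_l',Y)|=4\operatorname{Cov}(W_i,r(X_l,Y)).$$
Given $X_l$, the vector $Y$ is stochastically larger when $W_i=1$ than when $W_i=0$. So the last covariance is at most $\operatorname{Var}(W_i)$ times the total variation distance between the laws of $X_l$ given $W_i=0$ and given $W_i=1$. This product equals $\frac12\mathbb E|\mathbb E[W_i\mid X_l]-\mathbb EW_i|$, as required.

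**Step 2: total influence.** Reveal the variables with $\omega_l\in(1/4,1/2]$ in order. At each step, the conditional means of all the $W_i$ are nondecreasing in the revealed value. Comparing with an independent copy of that value bounds the sum of their expected absolute increments by $\sqrt2$ times the $L^2$ increment for $M$. The Cauchy–Schwarz inequality gives
$$\sum_{i,l}\int_{1/4}^{1/2}\mathbb E\,\iota_i(l\mid S_u\setminus\{l\})\,du\le\big(2d\,\mathbb E\operatorname{Var}(M\mid X_{S_{1/4}})\big)^{1/2}\le3d .$$
For the last inequality, estimate $M$ by $4\sum_{l\in S_{1/4}}W_l$.

**Step 3: restoring the deleted variables.** Restore the variables $l\notin S_v\cup\{i,j\}$ one at a time. By Step 1, for every $u\in[1/4,1/2]$ the expected total change is at most
$$2(1-v)\sum_{l\ne i,j}\mathbb E\,\iota_i(l\mid S_u\setminus\{i,j,l\})\le8(1-v)\sum_l\mathbb E\,\iota_i(l\mid S_u\setminus\{l\}).$$
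Here we used $\mathbb P(i,j\notin S_u)\ge1/4$. Average over $u$ and apply Step 2. $\square$

### E.2 Rounding to a grid

**Lemma E.2.** For every $\eta>0$, all sufficiently small $\kappa$ have the following property. For every MTP$_2$ vector, every $\kappa$-grid and every $v\ge3/4$,
$$\mathbb E\sum_{i\notin S_v}\big(\mathbb E[\hat X_i\mid X_{S_v}]-\mathbb E[\hat X_i\mid\hat X_{S_v}]\big)^2\le\eta d .$$

*Proof.* As before, we may assume that $X$ is finite-valued, and replace the targets by $W_i=\mathbf 1\{\hat X_i>c\}$. Concatenating independent copies of $X$ leaves the left side divided by $d$ unchanged, so we may take $d$ as large as needed. It then suffices to treat $S=\pi([t])$ with $t\ge d/2$ in place of $S_v$. Apply the sequential sampler and the scales (A.2) to $\hat X$.

**Step 1: a coupling with few ties.** Generate $\hat X_S$ from $U$, and $\hat X_S'$ from $U'$. The seeds of $U$ and $U'$ are independent. For $u>s$, set
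$$U'_u=U_u+b_u\pmod 1,$$
with independent shifts $b_u\sim\mathcal N(0,\sigma^2)$. Then draw $X_S,X'_S$ independently from their respective conditional laws given $\hat X_S,\hat X_S'$.

Say that $j\in S$ is *tied* if $X_j$ and $X'_j$ lie in the same non-singleton cell. The heat operator on the circle is a contraction from $L^p$ to $L^2$ for some $p=p(\sigma)<2$ (Weissler, 1980). This property tensorizes, and it also holds for complete resampling. Hence both copies fall in a given cell of probability $a$ with probability at most $a^{1/2+1/p}$. Summing over cells gives
$$\mathbb P(j\text{ is tied})\le\kappa^{1/p-1/2}.$$

**Step 2: the entropy of the meet and join.** We claim that $\sigma\le1/L$, and then $\kappa$, can be chosen in terms of $L$ so that
$$H(X_S\wedge X'_S\mid\pi)+H(X_S\vee X'_S\mid\pi)\ge2H(X_S\mid\pi)-2s. \tag{E.1}$$
Expand both sides by the chain rule, revealing the rounded coordinates first. On the left, condition each term on the past of both copies, which can only lower it.

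At a seed position, the two values are conditionally independent. They are determined by their minimum, their maximum and one more bit. The loss relative to the right side is at most $\log2$.

At a later position $u$, condition also on $b_u$ and on $E_u=\lfloor U_u+b_u\rfloor$. Both values are now nondecreasing functions of $U_u$. If their distribution functions are $F,F'$, then their minimum and maximum have distribution functions $F\vee F'$ and $F\wedge F'$. The function $(a,b)\mapsto-(a-b)\log(a-b)$ is supermodular, so this operation does not reduce total entropy. The loss is therefore at most $2H(E_u\mid b_u)$, which tends to zero with $\sigma$.

Finally, the unrounded vectors are independent given the rounded ones. Their coordinatewise order is already known except at ties, so this stage loses at most $\log2$ per tie.

The total loss is at most
$$s\log2+2dH(E_u\mid b_u)+d\kappa^{1/p-1/2}.$$
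Since $d/s$ is bounded in terms of $L$, this proves (E.1).

**Step 3: comparison of conditional means.** By (E.1) and total positivity, the expected relative entropy of $X_S\vee X_S'$ with respect to $P_S$, given $\pi$, is at most $2s$. For $s<u\le N$, the coupling gives
$$\mathbb E(W\vee W')_{\pi(u)}=\mathbb E(q_u\vee q_u')+O(\sigma).$$
Apply Lemma A.1(b) to $X$, so that $m_i$ conditions on the unrounded values. With (A.3), this yields
$$\operatorname{avg}_i\mathbb E\,m_i(X_S\vee X'_S)=\operatorname{avg}_i\mathbb E(g_i\vee g_i')+o(1).$$
Now use $m_i(X_S\vee X'_S)\ge m_i(X_S)\vee m_i(X'_S)$ and $|a-b|=2(a\vee b)-a-b$. We get
$$\mathbb E\big[|m_i(X_S)-m_i(X'_S)|\bigm|\mathcal D\big]\le|g_i-g_i'|+D_i(A,A'),$$
where $D_i\ge0$ and $\operatorname{avg}_i\mathbb ED_i=o(1)$.

Because the unrounded vectors were drawn independently, the left side is at least
$$r_i(A)=\mathbb E\big[\operatorname{Var}(m_i(X_S)\mid\pi,\hat X_S)\bigm|\pi,A\big].$$
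This does not depend on $A'$. Apply the bound to $m$ independent seeds, and keep the one whose value of $g_i$ is nearest to $g_i(A)$. Nearest-neighbor distances among points of $[0,1]$ sum to at most two. Exchangeability therefore gives
$$\operatorname{avg}_i\mathbb E\,r_i\le2/m+m\,o(1).$$
Choose $m$ and then $L$. The $o(1)$ terms do not depend on the number of cells. $\square$

### E.3 Completion of the proof

*Proof of (1).* Fix $\beta\in(0,1/4]$, put $S=S_{1-\beta}$, and let $K=7/\kappa$. Encode each $\hat X_i$ by its at most $K$ threshold indicators, and flip each bit independently with probability $\gamma$. Call the resulting block $Y_i$. The vector $Y$ is $\gamma$-regular and MTP$_2$.

The variable $\hat X_i$ is an affine function of its indicators, whose weights are the gaps between consecutive midpoints. Let $\tilde X_i\in[0,1]$ be the same function of $Y_i$, so that $\mathbb E|\tilde X_i-X_i|\le\kappa+\gamma$.

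The chain rule for mutual information gives
$$\sum_{i\notin S}I(Y_i;\hat X_S\mid Y_S,Y_{<i})\le H(\hat X_S\mid Y_S)\le dKh_2(\gamma).$$
By Pinsker's inequality, and since conditioning reduces expected variance,
$$\sum_{i\notin S}\big\{\mathbb E\operatorname{Var}(\tilde X_i\mid Y_{-i})-\mathbb E\operatorname{Var}(\tilde X_i\mid\hat X_S)\big\}\le dKh_2(\gamma).$$
The event $\{i\notin S\}$ has probability $\beta$ and is independent of $S\setminus\{i\}$. Combining the last display with Lemmas E.1 and E.2, we obtain, for an absolute constant $C$,
$$\operatorname{avg}_i\big\{\mathbb E\operatorname{Var}(\tilde X_i\mid Y_{-i})-\mathbb E\operatorname{Var}(X_i\mid X_{-i})\big\}\le96\beta+\frac{\eta+Kh_2(\gamma)}\beta+C(\kappa+\gamma).$$
Choosing $\beta,\eta,\kappa,\gamma$ in this order makes the right side arbitrarily small.

Apply Proposition D.1 to $Y$, and combine the predictors of the bits in each block. This lets us replace $Y_{-i}$ by $Y_{J_i}$, with $i\notin J_i$ and $|J_i|$ bounded, at an arbitrarily small average cost. Finally, the flips are independent of $X$, so
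$$\mathbb E\operatorname{Var}(X_i\mid\hat X_{J_i})\le\mathbb E\operatorname{Var}(X_i\mid Y_{J_i})\le\mathbb E\operatorname{Var}(\tilde X_i\mid Y_{J_i})+2(\kappa+\gamma).$$
The squared error in (1) equals $\mathbb E\operatorname{Var}(X_i\mid\hat X_{J_i})-\mathbb E\operatorname{Var}(X_i\mid X_{-i})$, so (1) follows. $\square$

*Proof of (2).* For $i,j\notin J$,
$$c_{ij}(J)-\theta_{ij}=\mathbb E\big[(\mathbb E[X_i\mid X_{-ij}]-\mathbb E[X_i\mid\hat X_J])\,X_j\big].$$
Again put $S=S_{1-\beta}$, and define
$$e_i(S)=\min_{J\subseteq S\setminus\{i\},\ |J|\le k}\big\|\mathbb E[X_i\mid X_{S\setminus\{i\}}]-\mathbb E[X_i\mid\hat X_J]\big\|_1 .$$
Apply (1) to the MTP$_2$ vector $X_S$ with accuracy $\beta^4$. This gives $\sum_{i\in S}e_i(S)\le\beta^2d$. As $e_i(S)$ does not depend on whether $i\in S$, we have $\operatorname{avg}_i\mathbb Ee_i\le2\beta^2$.

For every $j$, we have $\mathbb E[e_i\mid j\notin S]\le\mathbb Ee_i/\beta$, and on the event $\{j\notin S\}$ the minimizing set avoids $j$. Together with Lemma E.1, this bounds the left side of (2) by $98\beta$. $\square$

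## F Proof of Theorem 4

*Proof of (a).* We may assume that $d$ is even. Choose a perfect matching uniformly at random. Let the matched pairs be independent, each consisting of two fair bits that agree with probability $3/4$. This law is MTP$_2$, with $\theta_{ij}=1/8$ on the matching and $\theta_{ij}=0$ elsewhere.

A successful output has at most $d$ edges and contains the matching. Such a graph contains at most $2^d$ matchings, and there are $2^{nd}$ possible data sets. So the success probability is at most $2^{(n+1)d}/(d-1)!!$, and the claim follows from Stirling's formula. $\square$

*Proof of (b).* Constants $c,C$ may change from line to line. Let $r$ be the largest integer with $r^{10}+2\le d$, and put $m=r^8$ and $\lambda=r^{-4}$. Code the first two variables as $x,y\in\{-1,1\}$. The others form blocks $z_1,\dots,z_m\in\{0,1\}^{r^2}$, and any remaining variables are constant.

**Step 1: a random monotone function.** Following Talagrand (1996), choose $2^r$ independent uniform $r$-subsets of $[r^2]$, called terms. Suppose that the number of ones in $z$ is within $r$ of $r^2/2$. Then $z$ contains each term with probability between $c2^{-r}$ and $C2^{-r}$. So we can fix the terms in such a way that a uniform $z$ contains exactly one of them with probability at least $c$.

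Let $R_t$ be the set of $z$ that contain term $t$ and no other, and put $R=\bigcup_tR_t$. For signs $\xi=(\xi_t)$, define $g_\xi=\xi_t$ on $R_t$. Put $g_\xi(z)=-1$ if $z$ contains no term, and $g_\xi(z)=1$ if it contains at least two. This function is nondecreasing. Let $\bar g$ be its average over uniform signs.

**Step 2: the null and alternative laws.** Let $w(z)\propto\exp(8\lambda\sum_{a<a'}z_az_{a'})$. This mass function is within a constant factor of the uniform one. With $\mu=\mathbb E_w\bar g$ and independent uniform sign vectors $\xi^b$, define
$$p_\xi(x,y,z)=\prod_{b=1}^mw(z_b)\exp\{\lambda(x+y)(g_{\xi^b}(z_b)-\mu)\},\qquad q=\mathbb E_\xi\, p_\xi .$$
Let $P_\xi,Q$ be the normalized laws, and let $Z_\xi,Z$ be the normalizing constants. Each $P_\xi$ satisfies $H_{12}$. With $\lambda'=\log\cosh(2\lambda)$, the factor of $q$ for one block is
$$w(z)\exp\big\{\lambda(x+y)(\bar g(z)-\mu)+\lambda'\mathbf 1\{x=y,\ z\in R\}\big\}.$$

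All these laws are MTP$_2$, as we check on mixed second differences of the logarithm. For two coordinates of one block, $w$ contributes $8\lambda$ and the other factor at least $-8\lambda$. For $x$ or $y$ with a block coordinate, use the monotonicity of $g_\xi$ and $\bar g$, together with $R=\{\bar g=0\}$ and $\lambda'\le2\lambda$. For the pair $x,y$, use $\lambda'\ge0$.

Under $Q$, the law of $(x,y)$ given the blocks is proportional to $\exp\{(x+y)a+b\mathbf 1\{x=y\}\}$, where
$$a=\lambda\sum_{j\le m}(\bar g(z_j)-\mu),\qquad b=\lambda'\,\#\{j:z_j\in R\}\le2 .$$
Under $w^{\otimes m}$, the event $\{|a|\le2,\ b\ge c\}$ has probability bounded below. The same holds under $Q$, because Hoeffding's lemma gives $Z\le C$, and the blocks have density at least $2/Z$ with respect to $w^{\otimes m}$. Hence $\theta_{12}\ge c$.

**Step 3: indistinguishability.** Let $n\le2^{r/3}$. Let $E$ be the event that, in some block, two observations lie in the same $R_t$. Then $Q^n(E)\le Cmn^2\,2^{-r}\to0$.

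Off $E$, no sign is used twice, so $q^{\otimes n}=\mathbb E_\xi\, p_\xi^{\otimes n}$. The power at $Q$ of a level-$\alpha$ test is therefore at most
$$Q^n(E)+\alpha\,\mathbb E_\xi(Z_\xi/Z)^n .$$
Comparing the factors block by block gives
$$Z_\xi/Z\le\prod_b(1+C|\delta_b|),\qquad\delta_b=\sum_t\xi^b_t\,w(R_t).$$
The $\delta_b$ are independent and sub-Gaussian, with variance proxy at most $C2^{-r}$. Thus
$$\mathbb E_\xi(Z_\xi/Z)^n\le(1+Cn2^{-r/2})^m\to1,$$
which completes the proof. $\square$
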